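\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\runin}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\stat}{\varrho^{\mathrm{static}}}

\title{A Short Proof of the Hellinger Bounds for Discrete MDL\\
in Regression and Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poland and Hutter proved that MDL prediction over a countable model class has
finite total expected Hellinger loss whenever the class contains the true
model. We give a short proof that works with the Hellinger distance throughout
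and needs no relative entropy. Each bound is the telescoped sum of an
elementary one-step inequality. Static MDL is treated directly, without
passing through the dynamic predictors. The resulting constants are optimal.
In particular, if the true model has prior weight $w$, the static bound
$21w^{-1}$ becomes $2(w^{-1}-1)$.
\end{abstract}

\section{Introduction}

A common way of predicting is to select the model with the largest product of
prior weight and likelihood. This is maximum a posteriori estimation, or the
two-part \emph{minimum description length} (MDL) principle. How much loss can
such a learner accumulate, and what is the reason that the total stays finite?

Suppose that the model class is countable and contains the true model with
prior weight $w$. For the \emph{Bayes mixture}, an argument going back to
Solomonoff \cite{Sol78} bounds the total expected loss by $\ln w^{-1}$. For
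MDL, Poland and Hutter obtained bounds of order $w^{-1}$, first in sequence
prediction \cite{PH04} and then for the Hellinger loss in regression
\cite{PH05}; see also \cite{PH05j}. Their proof begins with \emph{normalized
dynamic} MDL. It bounds the loss by the relative entropy, splits off the
logarithm of the normalizer, and estimates the two resulting sums separately.
Two further comparisons and the triangle inequality then lead, by way of
\emph{unnormalized dynamic} MDL, to the \emph{static} predictor used in
practice.

Another classical tool is the square root of the likelihood ratio
\cite{BC91,Wal04}. Applied to each wrong model in turn, it gives a bound in
terms of the sum of the square roots of the prior weights, which may be
infinite. Li, Mao, Teng and Yang \cite{LMTY26} analyze approximate MDL model by
model, bounding the loss of each while its likelihood ratio exceeds a
threshold. Telescoping affinities suffices for them when the complexity penalty
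is strengthened. For the ordinary penalty, they combine a stopping argument
with the static bound of Poland and Hutter, which they take as given. We know
of no earlier proof of that bound simpler than the original one.

This paper proves the main theorem of \cite{PH05} and its corollary from two
observations. First, the squared Hellinger distance between the maximal
weighted likelihood and the weighted true density is at most $1-w$, and each
observation increases it by at least $w$ times the expected loss of normalized
dynamic MDL. This replaces the whole relative entropy argument. Second,
subtracting from a weighted likelihood ratio its square root, and keeping the
positive part, charges each wrong model in proportion to its prior weight. This
gives the static bound with no dynamic predictor and no stopping time. The two
comparisons between the MDL predictors follow by telescoping the mass of the
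maximal weighted likelihood; that idea is due to Poland and Hutter. Potential
functions, in terms of which we phrase all these arguments, were used for
discrete Bayesian learning by Poland \cite{Pol06}.

Section~\ref{secReg} contains the complete proof for regression.
Section~\ref{secClass} treats classification, and Section~\ref{secConc}
concludes.

\section{Regression}\label{secReg}

We work in the online setting of \cite{PH05}: at time $t$ the learner receives
an input $x_t$, announces a density for the output, and then sees $y_t$.

\runin{Setup}
Let $\calX$ be any set, let $\calY=\mathbb R$, and let $\calC$ be a countable
family of models. A model $\nu$ assigns to each $x\in\calX$ a probability
density $\nu(\cdot|x)$ on $\calY$, and all these densities are bounded by one
constant $C$. The models have weights $w_\nu>0$ with $\sum_\nu w_\nu=1$. We fix
an arbitrary input sequence $x_1,x_2,\ldots$ and write
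\[
  \nu(y_{1:t})=\prod_{k=1}^t\nu(y_k|x_k),\qquad
  \xi(y_{1:t})=\sum_{\nu\in\calC}w_\nu\nu(y_{1:t}).
\]
Both are probability densities on $\calY^t$, and both equal $1$ at the empty
sequence $\emptyset$. The history $y_{1:t-1}$ is abbreviated to $y_{<t}$. The
outputs are drawn from a true model $\mu\in\calC$, and $\E$ is the expectation
under $\mu$. Put
\[
  w=w_\mu,\qquad W=w^{-1}-1 .
\]

For nonnegative integrable $f,g$ on $\calY$, and for predictors $\varphi,\psi$,
define
\[
  h^2(f,g)=\int\big(\sqrt f-\sqrt g\big)^2,\qquad
  H^2(\varphi,\psi)=\sum_{t=1}^\infty
  \E\,h^2\big(\varphi(\cdot|y_{<t}),\psi(\cdot|y_{<t})\big),
\]
where $\mu(\cdot|y_{<t})$ means $\mu(\cdot|x_t)$. If $H^2(\mu,\psi)<\infty$,
then $\psi$ is said to converge to $\mu$ \emph{in mean Hellinger sum}. For
probability densities $f,g$ we have $h^2(f,g)=2-2\int\sqrt{fg}$, and for
numbers $\alpha,\beta\ge0$,
\begin{equation}\label{eqScale}
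  h^2(\alpha f,\beta g)=\big(\sqrt\alpha-\sqrt\beta\big)^2
  +\sqrt{\alpha\beta}\;h^2(f,g),
\end{equation}
since both sides expand to $\alpha+\beta-2\sqrt{\alpha\beta}\int\sqrt{fg}$. We
also use $(\sqrt\alpha-\sqrt\beta)^2\le\alpha-\beta$ for $\alpha\ge\beta\ge0$.

\runin{MDL Predictions}
Let
\[
  \varrho(y_{1:t})=\max_{\nu\in\calC}w_\nu\nu(y_{1:t}),
  \qquad\text{so that}\qquad w\mu\le\varrho\le\xi .
\]
The maximum is attained because the series $\xi(y_{1:t})\le C^t$ converges. Let
$\nu^*$ be a maximizer for the history $y_{<t}$, with ties broken by any
measurable rule. The static, dynamic and normalized dynamic predictors are
\[
  \stat(y_t|y_{<t})=\nu^*(y_t|x_t),\qquad
  \varrho(y_t|y_{<t})=\frac{\varrho(y_{1:t})}{\varrho(y_{<t})},\qquad
  \bar\varrho(y_t|y_{<t})=
  \frac{\varrho(y_t|y_{<t})}{\int\varrho(y|y_{<t})\,dy}.
\]
On the $\mu$-null set where $\varrho(y_{<t})=0$, we let the dynamic prediction
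equal the static one. Then
$\varrho(y_{1:t})=\varrho(y_{<t})\varrho(y_t|y_{<t})$ holds everywhere. Since
$\nu^*$ also takes part in the maximum at time $t$, we have
$\varrho(y_{1:t})\ge\varrho(y_{<t})\nu^*(y_t|x_t)$, and therefore
\begin{equation}\label{eqDom}
  \varrho(\cdot|y_{<t})\ge\stat(\cdot|y_{<t}).
\end{equation}

\runin{Convergence Results}
Theorem~3 of \cite{PH05} consists of (i)--(iii) below with the larger
right-hand sides $w^{-1}+\ln w^{-1}$, $2w^{-1}$ and $3w^{-1}$. Corollary~4
there gives (iv) with $21w^{-1}$.

\begin{Theorem}\label{thMain}
If $\mu\in\calC$, then for every input sequence
\[
\begin{array}{rl@{\qquad\quad}rl}
 \mathrm{(i)}&H^2(\mu,\bar\varrho)\le W,&
 \mathrm{(ii)}&H^2(\bar\varrho,\varrho)\le W,\\[3pt]
 \mathrm{(iii)}&H^2(\varrho,\stat)\le W,&
 \mathrm{(iv)}&H^2(\mu,\stat)\le 2W.
\end{array}
\]
\end{Theorem}

By (i), (ii) and the triangle inequality in $L^2$, also
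$H^2(\mu,\varrho)\le4W$. A nonnegative series with finite expectation converges
almost surely, so we obtain:

\begin{Cor}\label{corConv}
Each of $\bar\varrho$, $\varrho$ and $\stat$ converges to $\mu$ in mean
Hellinger sum, and its Hellinger distance from $\mu(\cdot|x_t)$ tends to zero
almost surely.
\end{Cor}

All four bounds come from the following telescoping sum.

\begin{Lemma}\label{lemTel}
Let $F$ be a measurable function of finite output sequences with
$0\le F\le\xi-w\mu$, and let $\ell_t=\ell_t(y_{<t})\ge0$ be measurable. If
\begin{equation}\label{eqStep}
  \int F(y_{1:t})\,dy_t\ \ge\ F(y_{<t})+w\mu(y_{<t})\,\ell_t
\end{equation}
for all $t$ and almost all $y_{<t}$, then $\sum_t\E\,\ell_t\le W$.
\end{Lemma}

\begin{proof}
The numbers $I_t=\int F(y_{1:t})\,dy_{1:t}$, with $I_0=F(\emptyset)$, lie in
$[0,1-w]$. Integrating \eqref{eqStep} over $y_{<t}$ gives
$w\,\E\,\ell_t\le I_t-I_{t-1}$. Now sum over $t$.
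\end{proof}

\begin{proof}[Proof of Theorem~\ref{thMain}]
Fix a history $y_{<t}$. Write $p,s,r,\bar r$ for the true, static, dynamic and
normalized dynamic predictions, and put
\[
  a=\varrho(y_{<t}),\qquad b=w\mu(y_{<t}),\qquad Z=\textstyle\int r .
\]
Then $a\ge b$, and $Z\ge1$ by \eqref{eqDom}. As functions of $y_t$, we have
$\varrho(y_{1:t})=aZ\bar r$ and $w\mu(y_{1:t})=bp$. In each case we choose $F$
and verify \eqref{eqStep}.

\smallskip
(i) Take $F=(\sqrt\varrho-\sqrt{w\mu})^2\le\varrho-w\mu\le\xi-w\mu$. By
\eqref{eqScale} and $aZ\ge a\ge b$,
\begin{equation}\label{eqDyn}
  \int F(y_{1:t})\,dy_t
  =\big(\sqrt{aZ}-\sqrt b\big)^2+\sqrt{aZb}\;h^2(p,\bar r)
  \ \ge\ F(y_{<t})+b\,h^2(p,\bar r).
\end{equation}

(ii), (iii) Take $F=\varrho-w\mu$. Each $q\in\{\bar r,s\}$ is a probability
density with $q\le r$, so $h^2(r,q)\le\int(r-q)=Z-1$. Hence
\[
  \int F(y_{1:t})\,dy_t=(a-b)+a(Z-1)\ \ge\ F(y_{<t})+b\,h^2(r,q).
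\]

(iv) Take $F=\sum_\nu F_\nu$, where
\[
  F_\nu=\max\big\{0,\ w_\nu\nu-\sqrt{w_\nu\nu\cdot w\mu}\,\big\}.
\]
Since $F_\mu=0$ and $F_\nu\le w_\nu\nu$, we have $0\le F\le\xi-w\mu$. For a
given $\nu$, put $u=w_\nu\nu(y_{<t})$ and $q=\nu(\cdot|x_t)$. If $u<b$, then
$\int F_\nu(y_{1:t})\,dy_t\ge0=F_\nu(y_{<t})$. If $u\ge b$, then
\begin{equation}\label{eqStat}
  \int F_\nu(y_{1:t})\,dy_t\ \ge\ u-\sqrt{ub}\int\sqrt{pq}
  \ =\ F_\nu(y_{<t})+\tfrac12\sqrt{ub}\;h^2(p,q),
\end{equation}
and $\sqrt{ub}\ge b$. The model $\nu^*$ falls under the second case, with
$q=s$. Summing over $\nu$ gives \eqref{eqStep} with $\ell_t=\frac12h^2(p,s)$.
\end{proof}

This completes the proof of the main result. The rest of the section gives an
application, shows that the constants are optimal, and relaxes the assumptions.
The application corresponds to \cite[Corollary~5]{PH05}.

\begin{Cor}
Suppose each $\nu(\cdot|x)$ is Gaussian with mean $f_\nu(x)$ and variance
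$\sigma_\nu^2\ge\sigma_0^2>0$. Let $\Delta_t=f_{\nu^*}(x_t)-f_\mu(x_t)$. Then
$\Delta_t\to0$ and $\sigma_{\nu^*}\to\sigma_\mu$ almost surely. If all
variances equal $\sigma^2$, then
$\sum_t\E\big[1-e^{-\Delta_t^2/(8\sigma^2)}\big]\le W$.
\end{Cor}

\begin{proof}
With $v=\sigma_\mu^2+\sigma_{\nu^*}^2$, the Gaussian integral gives
\[
  1-\tfrac12h^2(p,s)=\sqrt{2\sigma_\mu\sigma_{\nu^*}/v}\;\,e^{-\Delta_t^2/(4v)}.
\]
Both factors are at most $1$, so both tend to $1$ almost surely by
Corollary~\ref{corConv}. This gives the two limits, and the bound is (iv).
\end{proof}

\begin{Example}
We adapt the construction of \cite[Example~8]{PH05j}. Let $x_t=t$, and let
$U_k$ be the uniform density on $[k,k+1)$. Given $w\in(0,1)$, choose an integer
$N\ge W$ and put $\varepsilon=W/N$. The true model always predicts $U_0$. For
$1\le i\le N$, the model $\nu_i$ has weight $\varepsilon w$ and predicts $U_1$
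at time $i$ and $U_0$ at all other times. Almost surely,
$r=U_0+\varepsilon U_1$ at every time $t\le N$.

If $\varepsilon<1$, then $s=U_0$, and
\[
  H^2(\varrho,\stat)=N\varepsilon=W,\qquad
  H^2(\mu,\bar\varrho)=2N\big(1-(1+\varepsilon)^{-1/2}\big)\to W
  \quad(N\to\infty).
\]
If $W$ is an integer, $N=W$, and the tie at time $t\le N$ is resolved in favor
of $\nu_t$, then $H^2(\mu,\stat)=2W$. Finally, if $\nu_i$ instead predicts
$U_i$ at time $1$, then $Z=w^{-1}$ at that time. This gives
$H^2(\bar\varrho,\varrho)\ge(w^{-1/2}-1)^2$, which is asymptotic to $W$ as
$w\to0$. Thus none of the factors $1,1,1,2$ in Theorem~\ref{thMain} can be
lowered.
\end{Example}

\runin{Generalizations}
The proof applies unchanged if $\calY$ is any $\sigma$-finite measure space, or
if the predictions of the models depend measurably on $y_{<t}$. The bound $C$
can be dropped, because $\xi$ is integrable and hence finite almost everywhere.

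It is remarked in \cite{PH05} that semimeasures may be admitted too.
Theorem~\ref{thMain} holds for them with the same constants. Suppose only that
$\int\nu(\cdot|x)\le1$ and $\sum_\nu w_\nu\le1$, with $\mu$ still a probability
model, and set $\bar r=p$ if $Z=0$. The mass lost in one step is
\[
  \delta=\xi(y_{<t})-\int\xi(y_{1:t})\,dy_t
  =\sum_\nu w_\nu\nu(y_{<t})\Big(1-\int\nu(\cdot|x_t)\Big)\ \ge\ 0,
\]
and its $\nu^*$-term shows that $\delta\ge a(1-\int s)\ge a(1-Z)$.
Lemma~\ref{lemTel} remains true if $\delta$ is added to the left side of
\eqref{eqStep}. Indeed, the sum up to time $n$ gains
$\xi(\emptyset)-\int\xi(y_{1:n})\,dy_{1:n}$, while
$I_n\le\int\xi(y_{1:n})\,dy_{1:n}-w$ and $\xi(\emptyset)\le1$.

For (iii), we now use $a(Z-1)+\delta\ge a\int(r-s)\ge b\,h^2(r,s)$. For (iv),
the summand $u(1-\int q)$ of $\delta$ restores the first inequality in
\eqref{eqStat}, and $1-\int\sqrt{pq}\ge\frac12h^2(p,q)$. For (i) and (ii),
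insert the identity
\[
  \big(\sqrt{aZ}-\sqrt b\big)^2=\big(\sqrt a-\sqrt b\big)^2
  +\sqrt{ab}\,\big(\sqrt Z-1\big)^2+\big(a-\sqrt{ab}\big)(Z-1)
\]
into the equality in \eqref{eqDyn}. The last term is at least $-\delta$, and
$(\sqrt Z-1)^2=h^2(\bar r,r)$. Moreover $\varrho\ge w\mu$ gives both $a\ge b$
and $aZ\ge b$. So the lemma applies with
$\ell_t=h^2(p,\bar r)+h^2(\bar r,r)$.

\section{Classification}\label{secClass}

For a finite set of labels, integrals become sums. The Hellinger bound then
also yields the quadratic bound, which \cite[Theorem~6]{PH05} takes from
\cite{PH04}. Both appear there with right-hand side $21w^{-1}$.

\begin{Theorem}
Let $\calY$ be finite, let each $\nu(\cdot|x)$ be a probability vector, and let
$\mu\in\calC$. For every input sequence, Theorem~\ref{thMain} holds, and
\[
  \sum_{t=1}^\infty\E\sum_{y\in\calY}
  \big(\mu(y|x_t)-\stat(y|y_{<t})\big)^2\le4W .
\]
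The corresponding sums for $\bar\varrho$ and $\varrho$ are at most $2W$ and
$16W$. For each of the three predictors, the error in every label probability
tends to zero almost surely.
\end{Theorem}

\begin{proof}
Use counting measure in Section~\ref{secReg}. For probability vectors $p,q$,
put $d=\frac12\sum|p-q|$. Each $|p(y)-q(y)|$ is at most $d$, and
Cauchy--Schwarz gives $4d^2\le h^2(p,q)\sum(\sqrt p+\sqrt q)^2\le4h^2(p,q)$.
Hence $\sum(p-q)^2\le2d^2\le2h^2(p,q)$, which settles $\stat$ and
$\bar\varrho$. The entries of the dynamic prediction $r$ lie in $[0,1]$,
because $\varrho(y_{1:t})\le\varrho(y_{<t})$. So $\sum(p-r)^2\le4h^2(p,r)$, and
$H^2(\mu,\varrho)\le4W$ applies. Almost sure convergence follows as in
Corollary~\ref{corConv}.
\end{proof}

\section{Discussion and Conclusions}\label{secConc}

The four bounds have a common explanation. The wrong models have total mass
$1-w$, and a unit of expected loss uses up at least $w$ of it, or $w/2$ for
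static MDL. This is why the prior odds $W=(1-w)/w$ against the true model
govern the worst case.

The proof of (iv) uses only that the selected model scores at least as well as
the true one. Keeping all the terms \eqref{eqStat} in the sum over $\nu$ shows
that
\[
  \sum_{t=1}^\infty\E\sum_{\nu:\;w_\nu\nu(y_{<t})\ge w\mu(y_{<t})}
  h^2\big(\mu(\cdot|x_t),\nu(\cdot|x_t)\big)\le2W .
\]
This also covers a learner whose model is only within $c$ bits of the shortest
description, so that $w_\nu\nu(y_{<t})\ge2^{-c}w\mu(y_{<t})$. Multiply the
weight of $\mu$ by $2^{-c}$ and renormalize the prior, which turns $W$ into
$2^cW$. The display then bounds the learner's Hellinger loss by $2^{c+1}W$, and
on a finite alphabet its quadratic loss by $2^{c+2}W$. For this case of the
ordinary penalty, \cite[Theorem~1.1]{LMTY26} gives the quadratic bound
$336\cdot2^cw^{-1}$.

Like the original results, these bounds require the true model to lie in the
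class, and they are exponentially larger than the bound for the Bayes mixture.
The example shows that smaller bounds need further assumptions on the class or
the prior.

\end{document}
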